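# Consensus Tracking of an Unbounded Reference State under Binary-valued Communication: Exact Growth Limits and Optimal Errors for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a leader may move to infinity if its followers, which receive only binary-valued observations with fixed thresholds, are to track it. The network is a known directed graph with a spanning tree rooted at the leader, the noises are independent standard Gaussian variables, and the controls are unconstrained and may be randomized. The reference state eventually lies in $[0,\sqrt{2c\log k}+b]$ and changes by at most $k^{-\gamma}$ per step, where $c>0$, $b$ and $0<\gamma\le1$ are known. It is proved that one algorithm can track all such reference states if and only if $c<\gamma$, or $c=\gamma$ and $b$ does not exceed a bottleneck threshold of the network. The bottleneck for mean square tracking can be strictly larger than that for almost sure tracking. The worst-case errors are obtained in two scenarios. (1) For $c=\gamma$, the achievable vectors of limiting almost sure errors are determined exactly, together with the least mean square errors compatible with each. (2) For $c<\gamma$, the optimal almost sure rate is determined up to constants depending only on $c$ and $\gamma$. It equals $k^{-(\gamma-c)/3+o(1)}$ and involves the network only through the bottleneck threshold and a minimum cut.

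## I. Introduction

In a multi-agent system (MAS), agents carry out a common task using information from their neighbors. Consensus tracking is the task of following a leader that only some agents observe. The information is particularly scarce under binary-valued communication, where a link reports only whether a noisy copy of the sender's state is below a fixed threshold.

Identification from such observations was studied in [2]. Consensus was obtained in [3] by alternating empirical estimation with control, in [4] by a recursive projection algorithm, and in [5] by comparing binary signals. In these works the states converge. Wang, Qiu, Lu and Zhao [1] considered a time-varying reference state. They gave sufficient conditions for mean square tracking when it is convergent, and for reaching a neighborhood of it when it is bounded. Both of their algorithms project the estimates onto a known bounded interval.

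Boundedness matters because a binary observation carries very little information about a state far from the threshold [6]. One-bit tracking of a randomly evolving parameter is analyzed in [7]. In [8], thresholds grow logarithmically in order to save communication while a constant parameter is estimated, so informative observations become rare. An unbounded leader has a similar effect, but the quantity to be estimated keeps moving. Moreover, a follower that stays close to the leader drives its own outgoing links into saturation. To the best of our knowledge, it has not been determined which unbounded reference states can be tracked.

This paper answers that question for Gaussian noise and nonnegative reference states with envelope $\sqrt{2c\log k}+b$ and change rate at most $k^{-\gamma}$, $0<\gamma\le1$. All statements concern the worst case over this class, and the lower bounds hold for every distributed algorithm. The contributions are the following.

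1. Necessary and sufficient conditions are given for almost sure and for mean square consensus tracking. The largest trackable envelope, called the *horizon*, is $\sqrt{2\gamma\log k}$ plus an explicit constant. Thresholds on links between followers can lower the almost sure horizon, but they do not affect the mean square horizon.
2. For $c=\gamma$, the optimal limiting errors are found exactly. A follower can reduce the errors of its descendants by staying behind the leader. If the envelope exceeds the horizon of a link by $d$, using that link costs a common almost sure error $d/2$ when the sender is the leader, and $d/3$ when the sender is a follower.
3. For $c<\gamma$, matching upper and lower bounds on the almost sure rate are proved, with constants independent of the size and depth of the network. At the almost sure horizon, the optimal rate is $\log\log k/\sqrt{\log k}$.

Several ideas come from earlier work. Holding a state and inverting an empirical frequency follow [2], [3]. Signaling through a controlled state goes back to [9], widest paths are classical [10], and rare large inputs are a known way to exploit an average cost constraint [11]. The decoding argument in Section IV uses the cut principle of network error correction [12]. The closest result to that argument is [13], which bounds error exponents for finitely many messages by maximum flows. In [13] the source encodes and each link has its own input, whereas here the leader does not encode and one state feeds all outgoing links.

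Section II states the problem. Section III treats the critical growth rate and gives the conditions for tracking. Section IV gives convergence rates. Section V contains an example, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

We use the model of [1]. The followers $1,\dots,n$ and the leader $n+1$, whose state is written $r(k)=x_{n+1}(k)$, satisfy
$$x_i(k+1)=x_i(k)+u_i(k),\qquad r(k+1)=r(k)+f(k).$$
On each link $e=(j\to i)$ of a fixed directed graph, follower $i$ observes
$$\mathcal S_{ij}(k)=I_{\{x_j(k)+\xi_{ij}(k)\le \mathcal B_{ij}\}},\tag{1}$$
where the threshold $\mathcal B_e=\mathcal B_{ij}$ is constant. The leader has no incoming link.

**Assumption 1.** Every follower can be reached from the leader by a directed path.

**Assumption 2.** The noises $\xi_{ij}(k)$ are standard normal and independent over links and times. Their distribution function and density are $\mathcal F$ and $\varphi$.

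**Assumption 3.** The reference state is deterministic, and for all sufficiently large $k$,
$$0\le r(k)\le R(k):=\sqrt{2c\log k}+b,\qquad |f(k)|\le k^{-\gamma},$$
where $c>0$, $b\in\mathbb R$ and $0<\gamma\le1$. Such a reference state is called *admissible*.

**Remark 1.** Noise of variance $\sigma^2$ is covered by measuring lengths in units of $\sigma$. For $\gamma>1$ the reference state converges, which is the first scenario of [1].

An *algorithm* chooses $u_i(k)\in\mathbb R$ as a measurable function of the given initial state of $i$, its observations up to time $k$, and a random seed independent of the noises. The seed may be shared. The algorithm may depend on the graph, the thresholds and $(\gamma,c,b)$, but not on $r$. It achieves *almost sure* (respectively *mean square*) *consensus tracking* if $x_i(k)-r(k)\to0$ in that sense for every $i$ and every admissible $r$.

More generally, an algorithm *meets the budget* $\Delta\in[0,\infty]^n$ if, for every admissible $r$,
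$$\limsup_{k\to\infty}|x_i(k)-r(k)|\le\Delta_i\quad\text{a.s.},\qquad i=1,\dots,n.$$

Put $\Delta_{n+1}=0$ and $K_{n+1}=\infty$. For each follower define
$$K_i=K_i(\Delta)=\max_{\pi}\ \min_{(j\to l)\in\pi}\ (\mathcal B_{lj}+\Delta_j),\tag{2}$$
where $\pi$ ranges over paths from the leader to $i$. This number is finite. The two bottleneck thresholds are
$$B^*=\min_{i\le n} K_i(0,\dots,0),\qquad B^\circ=\min_{i\le n}K_i(\infty,\dots,\infty).$$
Thus $B^*\le B^\circ$, and $B^\circ$ involves only the thresholds of links leaving the leader.

A *cut* is a set $U$ of agents that contains the leader but not every follower. The set of links from $U$ to its complement is denoted by $\partial U$.

**Lemma 1.** Under Assumption 1, for every $\Delta$ there is a spanning tree rooted at the leader in which each follower $i$ and its parent $j$ satisfy $K_i=\min\{K_j,\mathcal B_{ij}+\Delta_j\}$. Moreover, every link $j\to l$ leaving the cut $U_i=\{j:K_j>K_i\}$ satisfies $\mathcal B_{lj}+\Delta_j\le K_i$.

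The quality of a link is measured by $\mathcal J(u)=\varphi(u)^2/\mathcal F(-u)$. The Gaussian tail formula $\mathcal F(-u)\sim\varphi(u)/u$ gives, for fixed $u_0$ and $u\to\infty$,
$$\min_{[u_0,u]}\mathcal J\sim\mathcal J(u)\sim u\varphi(u)\sim u^2\mathcal F(-u).\tag{3}$$
A shift of $u$ by $o(1/u)$ multiplies these quantities by $1+o(1)$. A fixed positive shift multiplies them by $o(1)$.

**Lemma 2.** Let $B\in\mathbb R$, $D\ge0$, $0<q\le1$, and
$$G(z)=q\mathcal F(B+D-z)+(1-q)\mathcal F(B-z).\tag{4}$$
Consider $T$ bits, where bit $t$ equals one with conditional probability $G(v_t)$ given the past. Let $\nu$ be the number of ones and $\hat z=G^{-1}(\nu/T)\in[-\infty,\infty]$. For $z\in\mathbb R$ and $a>0$, put
$$\epsilon=\exp\Big(-\tfrac14Tq^2a^2\min_{z\le x\le z+a}\mathcal J(x-B-D)\Big).$$
If all $v_t\ge z+a$, then $P(\hat z\le z)\le\epsilon$. If all $v_t\le z$, then $P(\hat z\ge z+a)\le\epsilon$.

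The proofs of Lemmas 1 and 2 are in Appendix A.

## III. The reference state grows at the critical rate

Unless stated otherwise, $c=\gamma$ in this section. Write $x_+=\max\{x,0\}$ and
$$\rho(k)=\sqrt{2\gamma\log k},\qquad \eta(k)=\frac{\log\log k}{\sqrt{\log k}},\qquad g_i=\frac{(b-K_i(\Delta))_+}{2}.$$

In the algorithm below, follower $i$ locates the leader while the leader is below approximately $\rho(k)+K_i$. It occasionally steps back by $\Delta_i$, which extends the range of its outgoing links. When it loses the leader, it waits in the middle of the interval where the leader may be.

Fix a finite budget $\Delta$ and the tree of Lemma 1. Let $\ell_i$ be the depth of $i$, and let $\bar K_i=\min\{K_i,b\}$. Divide time into frames $[k_m,k_{m+1})$, where $k_0=16$ and $k_{m+1}=k_m+T_m$, and set
$$\eta_m=\eta(k_m),\qquad T_m=\lceil\eta_mk_m^\gamma\rceil,\qquad q_m=1/\log k_m,$$
$$h_i^m=\rho(k_m)+\bar K_i-\big(5/\sqrt{2\gamma}+2\ell_i\big)\eta_m .$$
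We specify the states directly, so the inputs are their successive differences. The *lagging algorithm* has five steps.

1. **Start:** Set $m=0$ and $y_i^0=0$.
2. **Control:** During frame $m$, follower $i$ takes the state
$$x_i(k)=\begin{cases}y_i^m-\Delta_i\zeta_i(k),&y_i^m<\infty,\\ \rho(k_m)+(\bar K_i+b)/2,&y_i^m=\infty,\end{cases}\tag{5}$$
where the $\zeta_i(k)$ are independent private Bernoulli variables of mean $q_m$.
3. **Observation:** Follower $i$ counts the number $\nu$ of ones received from its parent $j$ during the frame.
4. **Estimation:** It computes $\hat z=G^{-1}(\nu/T_m)$, using (4) with $(B,D,q)=(\mathcal B_{ij},\Delta_j,q_m)$. It sets $y_i^{m+1}=\max\{\hat z,0\}$ if $\hat z<h_i^{m+1}$, and $y_i^{m+1}=\infty$ otherwise.
5. Increase $m$ by one and return to Step 2.

**Lemma 3.** Under Assumptions 1–3 with $c=\gamma$, the lagging algorithm satisfies, with probability $1-O(k_m^{-3})$,
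$$|x_i(k)-r(k)|\le\max\{\Delta_i\zeta_i(k),\,g_i\}+C\eta(k)\tag{6}$$
for all $i$ and all $k$ in frame $m$. The constant $C$ depends only on $\gamma$ and $n$.

The proof is in Appendix B.

**Theorem 1 (Optimal errors).** Let Assumptions 1–3 hold with $c=\gamma$, and let $\Delta\in[0,\infty]^n$.

(a) Some algorithm meets $\Delta$ if and only if
$$b-K_i(\Delta)\le2\Delta_i,\qquad i=1,\dots,n.\tag{7}$$

(b) Every algorithm that meets $\Delta$ satisfies
$$\sup_{r\ \mathrm{admissible}}\ \limsup_{k\to\infty}E\big(x_i(k)-r(k)\big)^2\ge\frac{(b-K_i(\Delta))_+^2}{4}.\tag{8}$$
If (7) holds, a single algorithm meets $\Delta$ and attains equality in (8) for all $i$.

*Proof. Achievability.* Suppose (7) holds, so that $g_i\le\Delta_i$. Replace each infinite $\Delta_i$ by a finite number larger than both $g_i$ and $\max_e\mathcal B_e-\min_e\mathcal B_e$. This does not change (2), since the first link of every path contributes at most $\max_e\mathcal B_e$.

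By Lemma 3 and the Borel–Cantelli lemma, the lagging algorithm meets the budget. Its error is always $O(\rho(k))$, so the exceptional event in Lemma 3 contributes $o(1)$ to the mean square error. Since $q_m\to0$, (6) gives $\limsup_k E(x_i(k)-r(k))^2\le g_i^2$.

*Necessity.* Let an algorithm meet $\Delta$. Fix $i$ with $g_i>0$, take $0<\alpha<g_i$, and put $a=g_i-\alpha$. We find an admissible $r$ with
$$\limsup_{k\to\infty}E\min\{(x_i(k)-r(k))^2,\,4a^2\}\ge a^2.\tag{9}$$
By the reverse Fatou lemma, the left side is at most $\Delta_i^2$. Hence (9), with $\alpha\to0$, proves both (7) and (8).

Let $\omega_1,\omega_2,\dots$ be independent fair signs, independent of the noises and the seed. Set $r(k)=R(k)-a+\psi(k)$. The function $\psi$ moves monotonically from $0$ at time $N_s$ to $\omega_sa$ at time $N_s+\tau_s$, where $\tau_s=\lceil e^{2a}N_s^\gamma\rceil$. It then returns monotonically to $0$ and waits until $N_{s+1}$. Its steps have size at most $k^{-\gamma}/2$. This is possible for sufficiently sparse $N_s$ because, for $\tau\ge e^{2a}N^\gamma$,
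$$\sum_{k=N}^{N+\tau-1}k^{-\gamma}\ge N^{1-\gamma}\log(1+\tau/N)\ge\log(1+e^{2a})>2a.$$
Since $R(k+1)-R(k)=o(1/k)$, every sign sequence gives an admissible $r$.

Consider the cut $U_i$ of Lemma 1. All senders on $\partial U_i$ have finite budgets. Let $A_s$ be the event that, for some $k\in[N_s,N_s+\tau_s)$ and some $(j\to l)\in\partial U_i$,
$$x_j(k)<r(k)-\Delta_j-\alpha\qquad\text{or}\qquad \xi_{lj}(k)\le-\rho(N_s)-\alpha .$$
For each sign sequence, the first alternative almost surely occurs only finitely often. By Fubini's theorem, its probability under the joint law tends to zero. The second alternative has probability
$$O\big(N_s^\gamma\mathcal F(-\rho(N_s)-\alpha)\big)=O(e^{-\alpha\rho(N_s)}).$$
Therefore $P(A_s)\to0$.

In this window, $r(k)\ge\rho(N_s)+K_i+2\alpha$. Outside $A_s$, Lemma 1 gives
$$x_j(k)+\xi_{lj}(k)>K_i-\Delta_j\ge\mathcal B_{lj},$$
so every bit on $\partial U_i$ is zero. Let $\tilde x$ be the state that $i$ would have at time $N_s+\tau_s$ if all these bits were replaced by zeros. Then $\tilde x$ is independent of $\omega_s$, and it equals the actual state outside $A_s$.

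For every real $x$, the average of $\min\{(x-\omega a)^2,4a^2\}$ over $\omega=\pm1$ is at least $a^2$. Thus the expectation in (9) at time $N_s+\tau_s$, averaged also over the signs, is at least $a^2-4a^2P(A_s)$. The reverse Fatou lemma, applied over the signs, yields a fixed sign sequence for which (9) holds. ∎

**Theorem 2 (Consensus tracking).** Let Assumptions 1–3 hold with any $c>0$.

(a) Almost sure consensus tracking is possible if and only if $c<\gamma$, or $c=\gamma$ and $b\le B^*$.

(b) Mean square consensus tracking is possible if and only if $c<\gamma$, or $c=\gamma$ and $b\le B^\circ$.

(c) For $c=\gamma$, the least $d$ such that some algorithm meets $(d,\dots,d)$ is
$$d^*=\max_{i\le n}\ \min_{\pi}\ \max_{e\in\pi}\frac{(b-\mathcal B_e)_+}{\mu_e},\tag{10}$$
where $\pi$ ranges over paths from the leader to $i$, $\mu_e=2$ for links leaving the leader, and $\mu_e=3$ otherwise.

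(d) For $c>\gamma$, the left side of (8) is infinite for every algorithm and every follower.

*Proof.* For $c=\gamma$, parts (a) and (b) are Theorem 1 with all budgets zero and with all budgets infinite, respectively.

For a common budget $d$, condition (7) requires a path to each follower whose first link has $b-\mathcal B_e\le2d$ and whose other links have $b-\mathcal B_e-d\le2d$. This gives (10).

For $c<\gamma$, the admissible class is contained in the class with envelope $\rho(k)+B^*$. For $c>\gamma$, it contains the class with envelope $\rho(k)+b'$ for every $b'$. The remaining assertions follow from Theorem 1. ∎

**Remark 2.** The proof of Lemma 3 also applies with $q_m=1$. Hence Theorem 1(a) is attained by a deterministic algorithm. Randomization serves only to make the backward steps negligible in mean square.

**Remark 3.** Removing the projection from the decreasing-gain estimator of [1] does not reach the horizon. That estimator increases by at most $\beta\mathcal F(\mathcal B_{ij}-\hat x_{ij}(t-1))/t$ at step $t$, where $\beta>0$ is its gain. While it is above $\mathcal B_{ij}+\sqrt{2\log\log k}$, this is at most $\beta/(t\log k)$. Summing over $t\le k$ gives $\hat x_{ij}(k)\le\sqrt{2\log\log k}+O(1)$, whatever the observations are.

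## IV. The reference state stays within the horizon

Every cut has an outgoing link with threshold at least $B^*$. By Lemma 1, some cut has no outgoing link with threshold above $B^*$. Among such cuts, let $\kappa\ge1$ be the least number of outgoing links with threshold exactly $B^*$. For equal thresholds, $\kappa$ is the size of a minimum cut.

For $c<\gamma$, define
$$\delta(k)=\big(\kappa\,k^\gamma\,\mathcal F(B^*-R(k))\big)^{-1/3},\qquad \mathcal J^*(k)=\mathcal J(R(k)-B^*).$$
The Gaussian tail formula shows that $\delta(k)=k^{-(\gamma-c)/3+o(1)}$, and that $\delta(tk)/\delta(k)\to t^{-(\gamma-c)/3}$ uniformly for $1\le t\le2$. By (3),
$$\kappa\,k^\gamma\delta(k)^3\mathcal J^*(k)\sim2c\log k.\tag{11}$$

The next algorithm obtains a coarse position from one parent and refines it with a residue decoded from the whole network. It uses only links with $\mathcal B_e\ge B^*$. Give such a link the weight $w_e=1$ if $\mathcal B_e=B^*$, and $w_e=\kappa$ otherwise. The used links leaving any cut then have total weight at least $\kappa$. Take the tree of Lemma 1 with $\Delta=0$, all of whose links are used, and put $Q=2\kappa+32$.

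A frame consists of $2n$ rounds. In each round, a follower records one symbol for each used incoming link. Its *view* is the list of symbols recorded so far in the frame. A symbol from the leader is a residue modulo $Q$. A symbol from a follower is one of that follower's possible views after the preceding round.

These alphabets are finite and are the same in every frame. Choose a power of two $M\ge4$ larger than their sizes. For each follower and round, assign distinct nonconstant rows of the Sylvester–Hadamard matrix of order $M$ to its possible views. Two such rows show each of the four sign pairs in exactly $M/4$ positions.

A *scenario* consists of a residue $\theta$ and a symbol for each used link and round. It determines all views. A symbol from the leader is *wrong* if its cyclic distance from $\theta$ exceeds $3$. A symbol from a follower is *wrong* if it differs from the sender's view after the preceding round. The *cost* of a scenario is the total weight of its wrong symbols.

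In this section, put $a_m=\sqrt{30/c}\,\delta(k_m)$. The frame length $T_m$ is the least multiple of $2nM$ that is at least $\delta(k_m)k_m^\gamma$, and each round has length $L_m=T_m/(2n)$. An *empirical estimate* on link $e$ is $\mathcal B_e-\mathcal F^{-1}(\text{frequency of ones})$, replaced by $0$ if infinite. Ties are broken by a fixed rule. The *coded algorithm* has five steps.

1. **Start:** Choose $k_0\ge2$ with $R(k_0)>0$. Set $m=0$ and $y_i^0=0$.
2. **Control:** In each round, follower $i$ takes the states $x_i(k)=y_i^m-a_m\chi(k)$, where $\chi$ is the row for its current view, repeated to length $L_m$.
3. **Observation:** On a link from a follower, it records the view whose row maximizes $\sum_k\chi(k)\mathcal S_{ij}(k)$ over the round. On a link from the leader, it divides the empirical estimate of the round by $a_m$, rounds to the nearest integer, and records the residue.
4. **Estimation:** After the frame, it selects a cheapest scenario that produces its final view. Let $\hat\theta_i$ be the residue of this scenario, and let $z_i$ be the empirical estimate from its parent over the whole frame. It takes the point of $a_m(\hat\theta_i+Q\mathbb Z)$ nearest to $z_i$ and projects it onto $[0,R(k_m)]$ to obtain $y_i^{m+1}$.
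5. Clear the views, increase $m$ by one, and return to Step 2.

Write $r_m=r(k_m)$. We have $T_m=o(k_m)$ and $a_{m+1}/a_m\to1$. For large $m$, $|r(k)-r_m|\le a_m$ on $[k_m,k_{m+1}]$. Also, by (11),
$$\kappa T_ma_m^2\mathcal J^*(k_m)\sim60\log k_m.\tag{12}$$

**Lemma 4.** Let Assumptions 1–3 hold with $c<\gamma$. With probability at least $1-k_m^{-3+o(1)}$, every residue $\hat\theta_i$ obtained in frame $m$ is within cyclic distance $6$ of the integer nearest to $r_m/a_m$.

The lower bounds rest on the following lemma.

**Lemma 5.** Let Assumptions 1–3 hold, let $U$ be a cut, and let $N$ range over the powers of two. Suppose that $a=a(N)\to0$ and $aN^\gamma\to\infty$. Put $X_N=[R(N)-3a,R(N)+a]$, $p_e(x)=\mathcal F(\mathcal B_e-x)$, and
$$D_N=\sum_{e\in\partial U}\ \max_{x,x'\in X_N}\frac{(p_e(x)-p_e(x'))^2}{p_e(x')(1-p_e(x'))}.$$
Assume that
$$\sum_N a^{-1}N^{1-\gamma}\exp(-3aN^\gamma D_N)=\infty.\tag{13}$$
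Then, for every algorithm, there is an admissible $r$ such that almost surely, for infinitely many $N$, some follower has error at least $a(N)$ at some time in $[N,2N]$.

The proofs of Lemmas 4 and 5 are in Appendices C and D.

**Theorem 3 (Convergence rate).** Let Assumptions 1–3 hold with $c<\gamma$. For every admissible $r$, the coded algorithm satisfies
$$\limsup_{k\to\infty}\ \max_i\frac{|x_i(k)-r(k)|}{\delta(k)}\le10\sqrt{30/c}\quad\text{a.s.}$$
For every algorithm, there is an admissible $r$ for which this upper limit is almost surely at least $C_1=((\gamma-c)/(300c))^{1/3}$.

*Proof.* We show by induction on the depth of $i$ that
$$P\big(|y_i^m-r_m|>8a_m\big)\le k_m^{-3+o(1)}.\tag{14}$$
Suppose that the parent $j$ is the leader or satisfies $|y_j^m-r_m|\le8a_m$. Its states are then within $9a_m$ of $r_m$ throughout the frame. Apply Lemma 2 with $D=0$, $q=1$ and $a=\kappa a_m$. By (3) and (12),
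$$|z_i-r_m|\le(9+\kappa)a_m$$
except with probability at most $k_m^{-15+o(1)}$.

On the event of Lemma 4, the set $a_m(\hat\theta_i+Q\mathbb Z)$ contains a point within $6.5a_m$ of $r_m$. This point is within $(15.5+\kappa)a_m<Qa_m/2$ of $z_i$, so Step 4 selects it. Projection cannot increase its distance from $r_m$. Hence $|y_i^{m+1}-r_{m+1}|\le7.5a_m\le8a_{m+1}$ for large $m$, which proves (14).

By the Borel–Cantelli lemma, all errors in frame $m$ are at most $10a_m$ for all large $m$, almost surely. This proves the upper bound.

For the lower bound, apply Lemma 5 to a cut that attains $\kappa$, with $a=C_1\delta(N)$. Since $aR(N)\to0$, the mean value theorem and (3) give
$$D_N\le(16+o(1))a^2\kappa\mathcal J^*(N).$$
Links with threshold below $B^*$ contribute only to the $o(1)$ term. By (11),
$$3aN^\gamma D_N\le(96cC_1^3+o(1))\log N=(0.32(\gamma-c)+o(1))\log N.$$
Since $a^{-1}N^{1-\gamma}\ge N^{(\gamma-c)/3-o(1)}$, the series (13) diverges. Finally, $\delta(k)\le(1+o(1))\delta(N)$ on $[N,2N]$. ∎

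**Theorem 4 (Rate at the horizon).** Let Assumptions 1–3 hold with $c=\gamma$ and $b=B^*$. For every admissible $r$, the lagging algorithm with $\Delta=0$ satisfies
$$\max_i|x_i(k)-r(k)|=O\Big(\frac{\log\log k}{\sqrt{\log k}}\Big)\quad\text{a.s.}$$
For every algorithm, some admissible $r$ has $\limsup_k\max_i|x_i(k)-r(k)|/\eta(k)\ge1/30$ almost surely.

*Proof.* Here all $g_i=0$, so the upper bound follows from Lemma 3 and the Borel–Cantelli lemma.

For the lower bound, take $a=\eta(N)/30$ and a cut with no outgoing threshold above $B^*$. Write $\rho=\rho(N)$. On $X_N$, each $p_e$ is at most $\mathcal F(3a-\rho)\le N^{-\gamma}e^{3a\rho}$, and the ratio of its maximum to its minimum is $O(e^{4a\rho})$. Therefore
$$aN^\gamma D_N=O(ae^{7a\rho})=O\big(a(\log N)^{1/3}\big)\to0.$$
Lemma 5 applies, and $\eta(k)\sim\eta(N)$ on $[N,2N]$. ∎

**Remark 4.** The constants in Theorem 3 do not depend on the network, but the time needed to reach the bound does. The alphabets grow very quickly with $n$. The coded algorithm establishes attainability and is not claimed to be efficient.

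## V. Numerical Example

The following values are computed from the theorems. Consider the chain $3\to1\to2$, with leader $3$ and thresholds $\mathcal B_{13}=3$ and $\mathcal B_{21}=0$. Then $K_1=3$, $K_2=\min\{3,\Delta_1\}$, $B^*=0$, $B^\circ=3$ and $\kappa=1$.

### A. The reference state grows at the critical rate

Let $c=\gamma$. By (10), the best common almost sure error is $0$ for $b\le0$, $b/3$ for $0\le b\le9$, and $(b-3)/2$ for $b\ge9$.

For $b=3$, the achievable budgets are exactly those with $\Delta_1+2\Delta_2\ge3$. If follower 1 tracks exactly, the best error of follower 2 is $3/2$. If follower 1 lags by $1$, both errors can be held to $1$. Both mean square errors can tend to zero, but no algorithm achieving this meets a budget $\Delta_1<3$.

### B. The reference state stays within the horizon

Let $\gamma=1$, $c=1/2$ and $b=0$, so that $0\le r(k)\le\sqrt{\log k}$ eventually. By Theorem 3, the optimal almost sure error has order $(\log k/k)^{1/6}$.

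## VI. Conclusions

For Gaussian noise and the reference states of Assumption 3, this paper determined when binary-valued communication permits consensus tracking. The almost sure horizon is $\sqrt{2\gamma\log k}+B^*$, and the mean square horizon is $\sqrt{2\gamma\log k}+B^\circ$. The optimal limiting errors were found for $c=\gamma$. The optimal almost sure rates were found for $c<\gamma$ and at the almost sure horizon. Reference states that are unbounded in both directions, heavier noise tails and constrained inputs are not treated here.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Deleting a cycle from a walk cannot decrease the minimum in (2). Hence every link $j\to l$ satisfies
$$K_l\ge\min\{K_j,\mathcal B_{lj}+\Delta_j\}.\tag{15}$$
Start with $U=\{n+1\}$. Repeatedly choose a link of $\partial U$ that maximizes the right side of (15), and add its endpoint $l$ to $U$. Any path to $l$ crosses $\partial U$, so its value in (2) is at most this maximum. Thus (15) is an equality on every chosen link, which gives the tree.

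For a link of $\partial U_i$, we have $K_j>K_i\ge K_l$. Then (15) gives $\mathcal B_{lj}+\Delta_j\le K_i$. ∎

*Lemma 2.* Let $(p,p')=(G(z+a),G(z))$ in the first case, and $(p,p')=(G(z),G(z+a))$ in the second. Put $s=\sqrt{p'/p}$. In both cases, successive conditioning gives $Es^\nu\le e^{Tp(s-1)}$, and the event in question implies $s^\nu\ge s^{Tp'}$. By Markov's inequality and $\log s\ge1-1/s$, its probability is at most
$$\exp\big(T[p(s-1)-p'(1-1/s)]\big)=\exp\big(-T(\sqrt p-\sqrt{p'})^2\big).$$
Since $|G'(x)|\ge q\varphi(x-B-D)$ and $G(x)\le\mathcal F(B+D-x)$,
$$|(\sqrt G)'(x)|\ge\tfrac q2\sqrt{\mathcal J(x-B-D)}.\tag{16}$$
Integration over $[z,z+a]$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

Let $m$ be large and write $r_m=r(k_m)$. Since $T_m\sim\eta_mk_m^\gamma=o(k_m)$,
$$|r(k)-r_m|\le2\eta_m\ \text{ on }[k_m,k_{m+1}],\qquad \eta_{m+1}\sim\eta_m,\qquad h_i^{m+1}-h_i^m=o(\eta_m).$$
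Put $\lambda_i=4\ell_i+2$, where the leader has depth zero. We prove by induction on the depth that, with probability $1-O(k_m^{-3})$,
$$y_i^m\ge r_m-\lambda_i\eta_m,\tag{17}$$
$$r_m+\lambda_i\eta_m<h_i^m\ \Longrightarrow\ y_i^m\le r_m+\lambda_i\eta_m.\tag{18}$$

Let $j$ be the parent of $i$, and condition on the noises and coins before frame $m$. The bits on $j\to i$ in this frame are independent, with probabilities that we write as $G(v_k)$. If $j$ is the leader, then $v_k=r(k)$. If $y_j^m<\infty$, then $v_k=y_j^m$. If $y_j^m=\infty$, the probability is $\mathcal F(\mathcal B_{ij}-x_j)\le G(x_j)$, so $v_k\ge x_j\ge h_j^m$.

Write $\eta=\eta_m$ and $H=h_i^m+2\eta$. Lemma 1 gives $H\le h_j^m$ when $j$ is a follower. Suppose that $j$ is the leader or satisfies (17) and (18). Then
$$v_k\ge\min\{r_m-\lambda_j\eta,\,H\},\qquad r_m+\lambda_j\eta<H\ \Longrightarrow\ v_k\le r_m+\lambda_j\eta.$$

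Apply Lemma 2 with $a=\eta$, on intervals contained in $[-1,H]$. By Lemma 1,
$$H-\mathcal B_{ij}-\Delta_j\le\rho(k_m)-5\eta/\sqrt{2\gamma}.$$
By (3), the minimum of $\mathcal J$ in Lemma 2 is therefore at least a constant times $\rho(k_m)k_m^{-\gamma}(\log k_m)^5$. The magnitude of the exponent is at least a constant times $(\log k_m)^2$. Except with probability at most $2k_m^{-3}$, we obtain
$$\hat z>\min\{r_m-(\lambda_j+1)\eta,\ h_i^m+\eta\},\tag{19}$$
$$r_m+\lambda_j\eta<h_i^m\ \Longrightarrow\ \hat z<r_m+(\lambda_j+1)\eta.\tag{20}$$

If $y_i^{m+1}<\infty$, then $\hat z<h_i^{m+1}<h_i^m+\eta$. Hence (19) gives
$$\hat z>r_{m+1}-(\lambda_j+3)\eta\ge r_{m+1}-\lambda_i\eta_{m+1}.$$
This proves (17) for frame $m+1$.

If $r_{m+1}+\lambda_i\eta_{m+1}<h_i^{m+1}$, then $r_m+\lambda_j\eta<h_i^{m+1}-(2-o(1))\eta<h_i^m$. Hence (20) gives
$$\hat z<r_{m+1}+\lambda_i\eta_{m+1}<h_i^{m+1}.$$
Since $r_{m+1}\ge0$, this proves (18) for frame $m+1$ and completes the induction.

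Now assume (17) and (18). If $y_i^m<\infty$, then $|y_i^m-r_m|\le\lambda_i\eta_m$, because $y_i^m<h_i^m\le r_m+\lambda_i\eta_m$ when the premise of (18) fails. If $y_i^m=\infty$, that premise must fail. In this case $r(k)$ is within $O(\eta_m)$ of the interval $[\rho(k_m)+\bar K_i,\ \rho(k_m)+b]$, whose midpoint is $x_i(k)$ and whose half-length is $g_i$. Both cases give (6), with a constant depending only on $\gamma$ and $\ell_i\le n$. ∎

## Appendix C: Proof of Lemma 4

Consider two scenarios that give follower $i$ the same final view and whose residues are at cyclic distance greater than $6$. We claim that their costs add up to at least $\kappa n$.

Let $U_t$ consist of the leader and the followers whose views after round $t$ differ between the scenarios. These sets increase with $t$ and never contain $i$. Thus $U_t=U_{t-1}$ in at least $n$ of the $2n$ rounds. In such a round, each used link of $\partial U_{t-1}$ carries the same symbol in both scenarios. This symbol is wrong in at least one of them, since either the sender's views differ or the sender is the leader. These links have total weight at least $\kappa$, which proves the claim.

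The *true scenario* consists of the recorded symbols and the residue of the integer nearest to $r_m/a_m$. The scenario selected by $i$ costs no more than the true one. It therefore suffices to bound the probability that the true cost is at least $\kappa n/2$.

Drop the index $m$ from $a$ and $L$, and write $\mathcal J^*=\mathcal J^*(k_m)$. Let $\mathcal J_e$ be the minimum of $\mathcal J(x-\mathcal B_e)$ over $-1\le x\le R(k_m)+2a$. For large $m$, this interval contains all states in the frame, and (3) gives $\mathcal J_e\ge\frac45w_e\mathcal J^*$. Condition on the past at the start of a round.

On a link from the leader, a wrong symbol requires the empirical estimate to be at least $2a$ from $r_m$. By Lemma 2, this has probability at most $2\exp(-La^2\mathcal J_e/4)$.

On a link from follower $j$, compare the transmitted row with another row. The latter can be selected only if $Y\le Y'$, where $Y$ and $Y'$ are independent binomial variables with $L/4$ trials and parameters
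$$p=\mathcal F(\mathcal B_e-y_j^m+a),\qquad p'=\mathcal F(\mathcal B_e-y_j^m-a).$$
With $s=\sqrt{p'/p}$, inequality (16) gives
$$P(Y\le Y')\le Es^{Y-Y'}\le\exp\big(-\tfrac L4(\sqrt p-\sqrt{p'})^2\big)\le\exp(-La^2\mathcal J_e/4).$$

Thus each symbol is wrong with conditional probability at most $M\exp(-w_eLa^2\mathcal J^*/5)$. Symbols on different links in one round are conditionally independent. The number of sets of link-round pairs does not depend on $m$. A union bound over the sets of weight at least $\kappa n/2$, followed by (12), gives the bound
$$O(1)\exp(-\kappa T_ma^2\mathcal J^*/20)=k_m^{-3+o(1)}.\qquad∎$$

## Appendix D: Proof of Lemma 5

We use two standard results. The Bretagnolle–Huber inequality [14, Lemma 2.6] states that $P_+(A^c)+P_-(A)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ for every event $A$. Lévy's extension of the Borel–Cantelli lemma [15, §12.15] states that events $A_s\in\mathcal H_{s+1}$ occur infinitely often, almost surely on the set where $\sum_sP(A_s\mid\mathcal H_s)=\infty$, for any filtration $(\mathcal H_s)$.

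For large $N$, put $\tau=\lceil2aN^\gamma\rceil\le3aN^\gamma$. The interval $[N,3N/2]$ contains at least $N^{1-\gamma}/(13a)$ consecutive blocks of length $2\tau$. In each block the leader starts at $R(N)-a$, moves linearly by $\omega a$ in $\tau$ steps, and returns. The signs $\omega$ are fair and independent. Its speed is at most $(2N)^{-\gamma}$.

After the last block the leader rests until $3N/2$, and then moves linearly to $R(2N)-a(2N)$ at time $2N$. This motion has speed $o(1/N)$ and stays below $R$ by concavity. Every resulting reference state is admissible.

Fix a block, and condition on the seed and on all earlier noises and signs. Let $A$ be the event that some follower has error at least $a$ during the first half of the block, including its midpoint. Consider a modified system in which, during this half, the sender's state in (1) is projected onto $X_N$ on each link of $\partial U$. The two systems have the same states up to and including the first error of size at least $a$. Hence $A$ is the same event in both.

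In the modified system, let $P_\pm$ be the laws, given $\omega=\pm1$, of the bits received outside $U$ during the first $\tau$ steps. Given the earlier bits of this collection, the next bits on links within the complement of $U$ have the same law under both signs. They are also independent of the next bits on $\partial U$. The latter have a mixture of product Bernoulli laws, with parameters in $p_e(X_N)$.

By the chain rule, joint convexity of divergence, and the Bernoulli bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$,
$$\mathrm{KL}(P_+\|P_-)\le\tau D_N.$$

The state of a follower outside $U$ at the midpoint is a function of these bits. If it lies on the wrong side of $R(N)-a$, or at that point, then $A$ occurs. The Bretagnolle–Huber inequality shows that the conditional probability of $A$ is at least $\frac14\exp(-3aN^\gamma D_N)$.

By (13) and Lévy's result, $A$ occurs in infinitely many blocks almost surely. By Fubini's theorem, this remains true for some fixed sequence of signs. ∎

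## References

[1] T. Wang, Z. Qiu, X. Lu, and Y. Zhao, "Consensus tracking control of multi-agent systems with a time-varying reference state under binary-valued communication," arXiv:2503.15955, 2025.

[2] L. Y. Wang, J.-F. Zhang, and G. G. Yin, "System identification using binary sensors," *IEEE Trans. Autom. Control*, vol. 48, no. 11, 2003.

[3] Y. Zhao, T. Wang, and W. Bi, "Consensus protocol for multiagent systems with undirected topologies and binary-valued communications," *IEEE Trans. Autom. Control*, vol. 64, no. 1, 2019.

[4] T. Wang, H. Zhang, and Y. Zhao, "Consensus of multi-agent systems under binary-valued measurements and recursive projection algorithm," *IEEE Trans. Autom. Control*, vol. 65, no. 6, 2020.

[5] J. Ke, Y. Zhao, and J.-F. Zhang, "Signal comparison average consensus algorithm under binary-valued communications," in *Proc. IEEE Conf. Decision and Control*, 2023.

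[6] A. Ribeiro and G. B. Giannakis, "Bandwidth-constrained distributed estimation for wireless sensor networks, Part I: Gaussian case," *IEEE Trans. Signal Process.*, vol. 54, no. 3, 2006.

[7] M. Stein, A. Kürzl, A. Mezghani, and J. A. Nossek, "Asymptotic parameter tracking performance with measurement data of 1-bit resolution," arXiv:1412.3964, 2014.

[8] J. Ke, X. Lu, Y. Zhao, and J.-F. Zhang, "Signal-comparison-based distributed estimation under decaying average data rate communications," arXiv:2405.18694, 2024.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[10] M. Pollack, "The maximum capacity through a network," *Oper. Res.*, vol. 8, no. 5, 1960.

[11] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," arXiv:1405.3629, 2014.

[12] R. W. Yeung and N. Cai, "Network error correction, Part I: Basic concepts and upper bounds," *Commun. Inf. Syst.*, vol. 6, no. 1, 2006.

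[13] Y. H. Ling and J. Scarlett, "Maxflow-based bounds for low-rate information propagation over noisy networks," arXiv:2304.02226, 2023.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
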